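# Exact linear minimax risk at a point in time-varying nonparametric models for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimating a bivariate mean function $\mu(t,z)$ at an interior point, with a fixed number of independent random design points per subject. The criterion is the minimax mean squared error of linear estimators over a Sobolev ball, conditionally on the design. Liu, You and Lian (2017) showed that within-subject correlation reduces the asymptotic variance by a constant factor when innovation variances are constant. We let them vanish like the $2H$th power of the gap between visits. Under two-sided bounds and a local condition on the covariance, we find the exact limit of the risk. For $H<1/2$ it is governed by Wang's information number. At $H=1/2$ the information gains an explicit logarithmic factor. For $1/2<H<1$ and Sobolev order two or three (higher orders under a restriction on $H$), the normalized risk has a nondegenerate random limit, determined by the unique solution of a recursive distributional equation. In the last two cases a working Cholesky covariance attains the limit, given sufficiently accurate independent estimates of $H$ and one scale parameter.

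*AMS 2000 classifications:* primary 62G08; secondary 62C20, 60G55

*Key words and phrases:* Linear minimax risk; Longitudinal data; Modified Cholesky decomposition; Recursive distributional equation; Time-varying.

## 1 Introduction

Repeated measurements on one subject are correlated, and the correlation is usually strongest between nearby visits. We study how much it can contribute to estimation in the model of Jiang and Wang [11],
$$Y(t)=\mu(t,Z(t))+\varepsilon(t).\tag{1}$$

Liu, You and Lian [15] removed the correlation by a modified Cholesky decomposition, following [17, 19]. Their Theorem 3 shows that the innovation variance $\sigma_e^2$, assumed constant, then replaces the marginal variance in the limit law of the local linear estimator. The sharper benchmark is due to Wang [18]. It is an information number $I$ built from the mean diagonal entries of the inverse covariance matrix. Lin et al. [14] connected Wang's estimator with smoothing splines, and Chen et al. [7] established linear minimax efficiency for a local linear version. Related work gives minimax rates for mean curves observed with measurement error [6, 16], and efficiency gains from non-Gaussian independent errors [20].

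The variance formulas in [7, 14, 15, 18] require $I<\infty$. This already fails for Ornstein–Uhlenbeck errors observed at independent random times, because two close visits have almost the same error. Our purpose is to find what replaces these formulas.

We use the linear minimax risk $R_n$ at a point, given the design, for $n$ subjects and a Sobolev ball of order $\beta$. Order $\beta=3$ corresponds to the rate $n^{-2/3}$ available from [15]. For this order, Assumptions 1–5 below give the following.

| Exponent $H$ | Order of $R_n$ | Normalized limit |
|---|---|---|
| $0\le H<1/2$ | $n^{-2/3}$ | explicit constant |
| $H=1/2$ | $(n\ln n)^{-2/3}$ | explicit constant |
| $1/2<H<1$ | $n^{-2H/(1+H)}$ | nondegenerate random variable |

The first row is a spline counterpart of Wang's result. To our knowledge the other two limits are new, and the third is our main result. In that regime the uncertainty about $\mu$ at a subject's other visits contributes to first order, whereas it is negligible in [15, 18].

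The proof uses the cavity method. Recursions of this type are surveyed in [1], and occur for random electrical networks [9] and heavy-tailed random matrices [4]. Our uniqueness argument uses the mass transport principle [2].

Section 2 presents the estimator and its limits, Section 3 treats an unknown covariance, and Section 4 concludes. Proofs are in the Appendix.

## 2 Estimation methodology

### 2.1 Spline estimator of the mean function

We observe $Y_{ij}=\mu(X_{ij})+\varepsilon_{ij}$, where $X_{ij}=(t_{ij},Z_{ij})$, $i\in\{1,\ldots,n\}$, $j\in\{1,\ldots,m\}$ and $m\ge2$ is fixed. The target is $\mu(x_0)$, with $x_0=(t_0,z_0)\in(0,1)^2$. For an integer $\beta\ge2$, put
$$|f|_{\beta,A}^2=\int_A\sum_{k=0}^{\beta}\binom\beta k(\partial_t^k\partial_z^{\beta-k}f)^2,\qquad \|f\|^2=|f|^2_{\beta,[0,1]^2}+\int_{[0,1]^2}f^2 .$$

Order the visit times of subject $i$ as $t_{(1)}<\cdots<t_{(m)}$. Let $\Gamma_i(H,\varsigma)$ be the covariance matrix of the Cholesky model
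$$\varepsilon_{(1)}=e_1,\qquad \varepsilon_{(j)}=\varepsilon_{(j-1)}+e_j,\tag{2}$$
where the $e_j$ are uncorrelated, $\mathrm{var}(e_1)=1$ and $\mathrm{var}(e_j)=\varsigma^2(t_{(j)}-t_{(j-1)})^{2H}$.

**Assumption 1:** The $X_{ij}$ are iid with a continuous positive density $p$ on $[0,1]^2$.

**Assumption 2:** Subjects are independent. Given the design, the errors of subject $i$ have mean zero and covariance $\Sigma_i$, a fixed function of its visit times. Write $\tau_{ij}=(\Sigma_i^{-1})_{jj}$.

**Assumption 3:** $\|\mu\|\le B$.

**Assumption 4:** $c\,\Gamma_i(H,1)\preceq\Sigma_i\preceq C\,\mathbf I_m$ for some $H\in[0,1)$ and $c,C>0$.

**Assumption 5:** (a) If $H<1/2$, then $t\mapsto\sum_j\mathrm E(\tau_{ij}\mid t_{ij}=t)$ is continuous at $t_0$.

(b) If $H\ge1/2$, then $\Sigma_i\preceq C\,\Gamma_i(H,1)$ and the following holds for some $\varsigma>0$. Let $t_{ij},t_{ik}\to t_0$ while the other times stay fixed, distinct and different from $t_0$. Then $|t_{ij}-t_{ik}|^{-H}(\varepsilon_{ij}-\varepsilon_{ik})$ has variance tending to $\varsigma^2$, and its covariance with each $\varepsilon_{il}$ tends to zero.

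**Remark 1.** The covariance model of [15], with autoregressive coefficients that are continuous functions of time, has $H=0$. Assumptions 4 and 5(b) hold for (2) with $H\ge1/2$ and for stationary Ornstein–Uhlenbeck errors with $H=1/2$. They also hold for a fractional Brownian motion of index $H\ge1/2$ plus an independent random intercept, where the lower bound is local nondeterminism [3].

With $\mathbf f_i=(f(X_{i1}),\ldots,f(X_{im}))^\top$, define
$$\widehat\mu=\arg\min_f\ \sum_{i=1}^n(\mathbf Y_i-\mathbf f_i)^\top\Sigma_i^{-1}(\mathbf Y_i-\mathbf f_i)+B^{-2}\|f\|^2 .\tag{3}$$
Let $R_n$ be the smallest value of $\sup_{\|\mu\|\le B}\mathrm E[\{\check\mu-\mu(x_0)\}^2\mid\text{design}]$ over estimators $\check\mu$ that are linear in the responses. It is classical [13] that $\widehat\mu(x_0)$ attains $R_n$ and that
$$R_n=\sup\Big\{f(x_0)^2:\ B^{-2}\|f\|^2+\sum_{i=1}^n\mathbf f_i^\top\Sigma_i^{-1}\mathbf f_i\le1\Big\}.\tag{4}$$
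For Gaussian errors, the conditional minimax risk over all estimators lies between $R_n/1.25$ and $R_n$ [8].

### 2.2 Deterministic limits

Let $\bar p$ be the density of $t_{ij}$, and let $\pi_t$ be the law of $Z_{ij}$ given $t_{ij}=t$. Put
$$\lambda(z)=2m(m-1)\,\bar p(t_0)\,p(t_0,z).$$

**Theorem 1.** *Suppose that Assumptions 1–5 hold with $H\le1/2$. Then, in probability,*
$$(nI_n)^{(\beta-1)/\beta}R_n\to\frac{B^{2/\beta}}{4\beta\sin(\pi/\beta)},$$
*where*

*(i) $I_n=I=p(x_0)\sum_j\mathrm E(\tau_{ij}\mid t_{ij}=t_0)$ if $H<1/2$;*

*(ii) $I_n=(1-1/\beta)\,\lambda(z_0)\,\varsigma^{-2}\ln n$ if $H=1/2$.*

**Remark 2.** Theorem 3 of [15] corresponds to information $mp(x_0)/\sigma_e^2$ per subject. In their model $\tau_{ij}=(1+\sum_{k>j}\phi_{k,j}^2)/\sigma_e^2$ for ordered visits, so $I$ is at least as large. This finite gain is Wang's [18]. In case (ii) the gain is unbounded.

### 2.3 The random limit

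Let $1/2<H<1$. Given $\lambda>0$ and a law $P$ on $[0,\infty)$, take a Poisson process $\{(y_k,r_k,V_k)\}$ on $\mathbb R^2\times(0,\infty)\times[0,\infty)$ with intensity $\lambda\,dy\,dr\,P(dV)$. Define
$$\mathcal E_\infty(\phi)=|\phi|^2_{\beta,\mathbb R^2}+\sum_k\frac{\phi(y_k)^2}{r_k^{2H}+V_k},\qquad \mathcal V=\sup\{\phi(0)^2:\mathcal E_\infty(\phi)\le1\},\tag{5}$$
where $\phi$ ranges over compactly supported Sobolev functions. Let $\Phi_\lambda(P)$ be the law of $\mathcal V$, and set
$$\Phi(P)=\int\Phi_{\lambda(z)}(P)\,\pi_{t_0}(dz).$$
We need the condition
$$\frac{2H(\beta-1)}{\beta-1+2H}<\frac{2\beta-1}{2\beta+1-2H},\tag{6}$$
which holds for every $H\in(1/2,1)$ when $\beta\in\{2,3\}$.

**Theorem 2.** *Suppose that Assumptions 1–5 and (6) hold with $1/2<H<1$.*

*(i) The equation $P=\Phi(P)$ has exactly one solution $P^*$ among laws on $[0,\infty)$. It is the increasing limit of the iterates $\Phi^k(\delta_0)$.*

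*(ii) As $n\to\infty$,*
$$B^{-2}\Big(\frac{Bn^H}{\varsigma}\Big)^{2(\beta-1)/(\beta-1+2H)}R_n\ \rightsquigarrow\ \Phi_{\lambda(z_0)}(P^*).$$

*(iii) The limit is concentrated on $(0,\infty)$, has all positive moments and has unbounded support. It is strictly stochastically larger than $\Phi_{\lambda(z_0)}(\delta_0)$.*

**Remark 3.** Each point in (5) represents two visits with rescaled gap $r_k$, one of which falls near $x_0$. Their difference has noise variance $r_k^{2H}$. The mean at the other visit is known only up to a squared error $V_k$, which solves the same estimation problem elsewhere. This explains the fixed point equation. Treating that mean as known amounts to taking $P=\delta_0$, and by (iii) this understates the risk.

## 3 Working with an unknown correlation structure

When $H\ge1/2$, no correct model for $\Sigma_i$ is needed. Let $\widetilde\mu$ be the spline (3) with $\Gamma_i(\widehat H,\widehat\varsigma)$ in place of $\Sigma_i$. Let $\widetilde R_n$ be its worst-case risk at $x_0$ under the true covariance, given the design and $(\widehat H,\widehat\varsigma)$.

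**Theorem 3.** *Assume the conditions of Theorem 1(ii) or Theorem 2. Suppose that $(\widehat H,\widehat\varsigma)$ is independent of the sample, with $\widehat\varsigma\to\varsigma$ and $(\widehat H-H)\ln n\to0$ in probability. Then $\widetilde R_n/R_n\to1$ in probability.*

## 4 Concluding remarks

We have found the exact pointwise linear minimax risk in model (1), including covariances for which the usual information number is infinite.

The results have several limitations. Exactness is for linear estimators given the design, and the Sobolev class differs from the twice differentiable class of [15]. The design points are independent and the covariance depends only on time. We do not construct $(\widehat H,\widehat\varsigma)$, and we have no closed form for $P^*$. Continuous covariate paths, the case in which (6) fails, and model identification are not treated.

## Appendix. Proof of the main results

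The constants $c,C$ may change from line to line. Let $d_{ij}=\min_{k\ne j}|t_{ij}-t_{ik}|$. Assumption 4 gives $\tau_{ij}\le Cd_{ij}^{-2H}$. Under Assumption 5(b), $\mathrm{var}(\varepsilon_{ij}-\varepsilon_{ik})\le C|t_{ij}-t_{ik}|^{2H}$, and in the limit described there
$$|t_{ij}-t_{ik}|^{2H}\Sigma_i^{-1}\to\varsigma^{-2}(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^\top,\tag{7}$$
where $\mathbf e_j$ is a unit vector. To see this, consider the covariance matrix of $\varepsilon_{(1)}$ and the successive increments, each divided by the $H$th power of its gap. Its eigenvalues lie in $[c,C]$, and the row for the shrinking gap tends to $\varsigma^2$ times a unit vector. Inverting gives (7).

We use the duality behind (4). Let $|\cdot|$ be a Hilbert seminorm with dual $|\cdot|_*$, let $\ell$ be a functional, and let $\mathbf L$ be a finite vector of functionals. Then
$$\sup\{\ell(f)^2:|f|^2+(\mathbf Lf)^\top\Sigma^{-1}\mathbf Lf\le1\}=\min_\theta\{|\ell-\theta^\top\mathbf L|_*^2+\theta^\top\Sigma\theta\}.\tag{8}$$

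Each proof specifies a length $h$, and we put $a=Bh^{\beta-1}$. For a set $S$ of subjects, let
$$\mathcal E_S(f)=a^2\Big\{B^{-2}\|f\|^2+\sum_{i\in S}\mathbf f_i^\top\Sigma_i^{-1}\mathbf f_i\Big\}.$$
Denote its reproducing kernel by $K_S$ and its dual norm by $\|\cdot\|_S$, and put $V_S(x)=K_S(x,x)$. We omit $S$ for the full sample, so that $V(x_0)=R_n/a^2$. After coordinates are divided by $h$, the first term of $\mathcal E_S$ is $|f|_\beta^2+h^{2\beta}\int f^2$.

Divide a square, or a four-dimensional cube, into a large fixed number of congruent cells. A *norming set* [10] has one point $y_l$ in each cell. By Markov's polynomial inequality, the number of cells can be chosen so that $\sup|q|\le2\max_l|q(y_l)|$ for all polynomials $q$ of degree less than $\beta$.

**Lemma 1.** *Let $A$ be a square of side $s$ with norming set $\{y_l\}$. For each $f$ there is a polynomial $q$ of degree less than $\beta$ with $\sup_A|f-q|\le Cs^{\beta-1}|f|_{\beta,A}$. For each $x\in A$ there are weights, not depending on $f$, with*
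$$\sum_l|\theta_l|\le2,\qquad\Big|f(x)-\sum_l\theta_lf(y_l)\Big|\le Cs^{\beta-1}|f|_{\beta,A}.$$
*If $s\ge1$, then $\sum_{j<\beta}\int_A|\nabla^jf|^2\le Cs^{2\beta}\{|f|^2_{\beta,A}+\sum_lf(y_l)^2\}$.*

**Proof.** The Bramble–Hilbert lemma [5] gives $q$, together with $\|\nabla^j(f-q)\|_{L^2(A)}\le Cs^{\beta-j}|f|_{\beta,A}$. The norming property and the Hahn–Banach theorem give weights that reproduce polynomials at $x$. The last claim follows by bounding $q$ through its values at the $y_l$. □

**Lemma 2.** *For a sample of $N$ subjects, let $E(f)=\|f\|^2+\sum_i\mathbf f_i^\top\Sigma_i^{-1}\mathbf f_i$. With probability tending to one, for all $f$,*
$$\sup_xf(x)^2\le CN^{-(\beta-1)/\beta}E(f),\qquad\sup_t\int f(t,z)^2dz\le CN^{-\kappa}E(f),$$
*with $\kappa=1-1/(2\beta)$. If $\beta\ge3$ and $H>1/2$, one may take $\kappa=(2\beta-1)/(2\beta+1-2H)$.*

**Proof.** Partition $[0,1]^2$ into squares of side $s=2^{-L}$, and let $f_s$ be the piecewise polynomial from Lemma 1. Then
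$$\sup|f-f_s|^2\le Cs^{2\beta-2}E,\qquad\sup_t\int(f-f_s)^2dz\le Cs^{2\beta-1}E.$$
If $Ns^2$ grows like a power of $N$, Chernoff's bound shows that, with probability tending to one, each square contains $cNs^2$ disjoint norming sets of points $X_{i1}$. Since $f(X_{i1})^2\le C\mathbf f_i^\top\Sigma_i^{-1}\mathbf f_i$, summing the norming inequality gives
$$\|f_s\|_2^2\le C(N^{-1}+s^{2\beta})E.\tag{9}$$
Piecewise polynomials satisfy $\sup f_s^2\le Cs^{-2}\|f_s\|_2^2$ and $\sup_t\int f_s^2dz\le Cs^{-1}\|f_s\|_2^2$. The choice $s\asymp N^{-1/(2\beta)}$ proves the first assertions.

For the last assertion, take $s\asymp N^{-1/(2\beta+1-2H)}$. Now $Ns^4$ grows like a power of $N$, so every product $A\times A'$ of squares contains $cNs^4$ disjoint norming sets of points $(X_{i1},X_{i2})$. Hence
$$N\int_{A\times A'}\{f_s(x)-f_s(x')\}^2\le C\!\!\sum_{(X_{i1},X_{i2})\in A\times A'}\!\!\{f(X_{i1})-f(X_{i2})\}^2+CNs^{2\beta+2}(|f|^2_{\beta,A}+|f|^2_{\beta,A'}).$$
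For $k\le L$, let $\Pi_k$ average a function over the strips $J\times[0,1]$, with $J$ dyadic of length $2^{-k}$. Sum the display over pairs $A,A'$ in a common strip. For such pairs the squared difference is at most $C2^{-2Hk}\mathbf f_i^\top\Sigma_i^{-1}\mathbf f_i$, so
$$\|f_s-\Pi_kf_s\|_2^2\le C\{2^{k(1-2H)}/N+s^{2\beta}\}E\le C2^{k(1-2H)}E/N.$$
Telescope over $k$, using (9) for $\Pi_0f_s$. This gives
$$\sup_t\|f_s(t,\cdot)\|_2\le C\sum_{k\le L}2^{k(1-H)}(E/N)^{1/2}\le Cs^{H-1}(E/N)^{1/2}.$$
Finally, $s^{2H-2}/N\asymp s^{2\beta-1}\asymp N^{-\kappa}$. □

Reserve the set $S_0$ of the first $\lfloor n^{1-\epsilon}\rfloor$ subjects. In both proofs below, Lemma 2 shows that for small $\epsilon>0$ there is an event $\Omega_n$, depending only on $S_0$ and of probability tending to one, on which
$$\sup_t\int f(t,z)^2dz\le\rho_n\mathcal E_{S_0}(f)\quad\text{for all }f,\qquad\rho_n\to0.\tag{10}$$
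In Theorem 2 this uses (6) when $\beta\ge3$, and $2H/(1+2H)<3/4$ when $\beta=2$.

**Lemma 3.** *On $\Omega_n$, for $S\supset S_0$ and all $t$:*

*(i) $\int K_S\{x,(t,z)\}^2dz\le\rho_nV_S(x)$.*

*(ii) If $S'$ is $S$ with $k$ subjects added, then $V_{S'}\le V_S$ and $\int(V_S-V_{S'})(t,z)\,dz\le km\rho_n$.*

*(iii) For fixed $t_e,\theta_e$ and new independent $Z_e$ with densities at most $C$,*
$$\mathrm E_Z\Big\|\sum_e\theta_e\delta_{(t_e,Z_e)}\Big\|_S^2\le\sum_e\theta_e^2\,\mathrm E_ZV_S(t_e,Z_e)+C\rho_n\Big(\sum_e|\theta_e|\Big)^2.$$

**Proof.** For (i), apply (10) to $K_S(x,\cdot)$. For (ii), diagonalize the form $\mathcal E_{S'}-\mathcal E_S$, of rank at most $km$, relative to $\mathcal E_S$. This gives $V_S-V_{S'}=\sum_{l\le km}c_lg_l^2$ with $0\le c_l\le1$ and $\mathcal E_S(g_l)=1$, and (10) applies to each $g_l$. For (iii), split the second moment into the variance and the squared norm of the mean, and bound the latter by (10). □

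**Proof of Theorem 1.** Choose $h$ so that $nI_nh^2a^2=1$. Then $a^2=B^{2/\beta}(nI_n)^{-(\beta-1)/\beta}$, and we must show that
$$V(x_0)\to c_\beta=(2\pi)^{-2}\int_{\mathbb R^2}\frac{d\omega}{1+|\omega|^{2\beta}}=\frac1{4\beta\sin(\pi/\beta)}.$$
By Fourier transformation, $c_\beta=\sup\{\phi(0)^2:|\phi|_\beta^2+\int\phi^2\le1\}$. Work in the coordinates $y=(x-x_0)/h$ on $W=[-R,R]^2$. Let $\nu_d$ put mass $a^2\tau_{ij}$ at each visit in $W$ of every subject all of whose gaps exceed $d$.

As $t\to t_0$ and $d\to0$, the quantity $p(x_0)\sum_j\mathrm E(\tau_{ij}1\{\text{all gaps}>d\}\mid t_{ij}=t)$ tends to $I$ if $H<1/2$, by uniform integrability. If $H=1/2$, it is asymptotic to $\lambda(z_0)\varsigma^{-2}\ln(1/d)$. This follows by conditioning on the time $t'$ of the nearest visit and using (7), with $|t-t'|\tau_{ij}\le C$ for bounded convergence.

The atoms of $\nu_d$ are at most $Ca^2d^{-2H}$, which tends to zero for both choices of $d$ below. Chebyshev's inequality therefore gives weak convergence in probability of $\nu_d$ to a multiple of Lebesgue measure. Subjects with two visits in $W$ carry expected mass $O(h)$.

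*Lower bound.* Take $d=(nh^2\sqrt{\ln n})^{-1}$. With probability tending to one, no subject visiting $W$ has a smaller gap, and the limit of $\nu_d$ is Lebesgue measure. Thus $\mathcal E(\phi)\to|\phi|_\beta^2+\int\phi^2$ for smooth $\phi$ supported in $W$. Since $R$ and $\phi$ are arbitrary, $V(x_0)\ge c_\beta-o_p(1)$.

*Upper bound.* Take $d=n^{2\epsilon}/(nh^2)$, and keep only subjects outside $S_0$ with exactly one visit in $W$. The limit of $\nu_d$ is $\gamma$ times Lebesgue measure, where $\gamma\to1$ as $\epsilon\to0$. Let $G$ represent evaluation at $y\in W$ for the form $|f|^2_{\beta,W}+\gamma\int_Wf^2$. Summing over the retained visits, put
$$L(f)=a^2\sum G(y_{ij})(\Sigma_i^{-1}\mathbf f_i)_j=\int Gf\,d\nu_d+\sum_{k\ne j}\theta_{ijk}f(X_{ik}).$$
As $|(\Sigma_i^{-1})_{jk}|\le\tau_{ij}+\tau_{ik}$, we have $\sum|\theta_{ijk}|=O_p(1)$ and $\max|\theta_{ijk}|\le Cn^{-2\epsilon}$. Lemma 2 gives $\s_{}\!\sup_x V_{S_0}(x)\le Cn^\epsilon$. By Lemma 3(iii), the last sum is $o_p(1)\mathcal E(f)^{1/2}$, uniformly in $f$.

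Let $\|\cdot\|_W$ be the Sobolev norm on $W$. Its unit ball is relatively compact in $C(W)$, so $\int Gf\,d\nu_d=\gamma\int_WGf+o_p(1)\|f\|_W$. Apply the Cauchy–Schwarz inequality to $\langle G,f\rangle_{\beta,W}+L(f)$ to obtain
$$|f(y)|\le\{G(y)^{1/2}+o_p(1)\}\mathcal E(f)^{1/2}+o_p(1)\|f\|_W.$$
Using this at the points of a norming set, Lemma 1 gives $\|f\|_W=O_p(1)\mathcal E(f)^{1/2}$. Taking $y=0$ then gives $V(x_0)\le G(0)+o_p(1)$. By local weak compactness, $G(0)\to c_\beta$ as $\epsilon\to0$ and $R\to\infty$. □

From now on $1/2<H<1$, and inequalities between laws refer to stochastic order. The map $\Phi$ is monotone. Let $\mathcal V^R$ be the analogue of (5) for all Sobolev functions on $[-R,R]^2$, using only the points in that square with $r_k\le R$.

**Lemma 4.** *Fix $P$. Then $\mathcal V$ has all positive moments and $\mathrm E\,\mathcal V^{1/(2H)-1}<\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Moreover, $\mathcal V^R\downarrow\mathcal V$ almost surely.*

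**Proof.** Choose $U$ with $P([0,U])>0$. Call a square good if it contains a norming set of points with $r_k\le1$ and $V_k\le U$. A square of side $s$ fails to be good with probability at most $Ce^{-cs^2}$. If the centered square of side $s\ge1$ is good, Lemma 1 gives $\mathcal V\le Cs^{2\beta-2}$. This proves the claim on positive moments.

A fixed bump function gives $1/\mathcal V\le C+\sum_{y_k\in[-1,1]^2}r_k^{-2H}$. The sum is stable with index $1/(2H)>1-1/(2H)$, which gives the negative moment.

Clearly $\mathcal V^R\ge\mathcal V$. By Lemma 1, the maximizers for $\mathcal V^R$ are eventually bounded in Sobolev norm on each good square. A locally weak limit $f$ satisfies $f(0)^2=\lim\mathcal V^R$ and $\mathcal E_\infty(f)\le1$.

It remains to cut $f$ off. By the Borel–Cantelli lemma, for all large integers $R$, every square in a partition of $[-2R,2R]^2$ with side $s\asymp R^{1/(2\beta)}$ is good. Lemma 1 then bounds $\sum_{j<\beta}\int_{[-2R,2R]^2}|\nabla^jf|^2$ by $CR$. Take a smooth $\chi$ supported in $[-2,2]^2$ with $0\le\chi\le1$ and $\chi(0)=1$. Leibniz's rule gives $|\chi(\cdot/R)f|_\beta\le|f|_\beta+CR^{-1/2}$, and the sum in (5) does not increase. Hence $\mathcal V\ge f(0)^2$. □

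**Lemma 5.** *If laws on $[0,\infty)$ satisfy $\Phi(P^-)=P^-\le P^+\le\Phi(P^+)$, then $P^+=P^-$.*

**Proof.** Couple $V^\pm\sim P^\pm$ by their quantiles, and put $D=V^+-V^-\ge0$. Define the decreasing function
$$w(v)=\mathrm E\int_0^\infty\frac{V^-}{(r^{2H}+V^-+v)^2}\,dr .$$
We have $w(0)=C\,\mathrm E(V^-)^{1/(2H)-1}$. By Lemma 4, $w$ is bounded and $A=\mathrm E\{w(V^-)D\}<\infty$.

Draw $z\sim\pi_{t_0}$ and a Poisson process with $\lambda=\lambda(z)$ and marks $\zeta=(r,V^-,D)$. Write $\eta$ for the mark intensity, the product of $dr$ and the law of $(V^-,D)$. Put $u=r^{2H}+V^-$. Let $\mathcal V^-$ and $\mathcal V^+$ be the values of (5) with denominators $u_k$ and $u_k+D_k$. Let $K$ be the reproducing kernel of the completed first form, and put $\theta_k=K(0,y_k)/u_k$. Then
$$\phi(0)=\langle K(0,\cdot),\phi\rangle_\beta+\sum_k\theta_k\phi(y_k),\qquad\mathcal V^-=|K(0,\cdot)|_\beta^2+\sum_k\theta_k^2u_k.$$
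The Cauchy–Schwarz inequality and $r_k>0$ give, respectively,
$$\mathcal V^+-\mathcal V^-\le\sum_k\theta_k^2D_k,\qquad\sum_k\theta_k^2V_k^-<\mathcal V^-.\tag{11}$$
Here $\mathcal V^-\sim P^-$, and the law of $\mathcal V^+$ dominates $P^+$. Since $w(V^-)$ and $V^+$ are oppositely ordered, the rearrangement inequality yields
$$A\le\mathrm E\{w(\mathcal V^-)(\mathcal V^+-\mathcal V^-)\}\le J(V^-,D),\tag{12}$$
where, for nonnegative functions of the marks,
$$J(\varphi,\psi)=\int\varphi(\zeta)\,\mathrm E\,\frac{\sum_k\theta_k^2\psi(\zeta_k)}{(u+\mathcal V^-)^2}\,\eta(d\zeta).$$

We claim that $J$ is symmetric. Let $K'$ be the kernel after adding a point $(y,\zeta')$, and let $K''$ be the kernel after also adding $(0,\zeta)$. A rank-one update gives
$$\frac{K''(0,y)}{uu'}=\frac{K'(0,y)/u'}{u+K'(0,0)}.$$
The Mecke formula [12] writes the expected sum over Poisson points as an integral over one added point. It gives
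$$J(\varphi,\psi)=\mathrm E\,\lambda(z)\iiint\varphi(\zeta)\psi(\zeta')\Big\{\frac{K''(0,y)}{uu'}\Big\}^2dy\,\eta(d\zeta)\,\eta(d\zeta').$$
Translating by $-y$ and then substituting $y\mapsto-y$ exchanges the two added points. This proves the claim.

If $\Pr(D>0)>0$, then (11), (12) and symmetry give
$$A\le J(D,V^-)<\int D\;\mathrm E\,\frac{\mathcal V^-}{(u+\mathcal V^-)^2}\,\eta(d\zeta)=A,$$
a contradiction. □

Now set
$$h=\{\varsigma/(Bn^H)\}^{1/(\beta-1+2H)},\qquad b=(a/\varsigma)^{1/H},$$
so that $nh^2b=1$. Put $T_S(t)=\int V_S(t,z)\,\pi_t(dz)$.

**Lemma 6.** *For each $\gamma>0$ there is $M$ with the following property. Let $S$ consist of $S_0$ and a deterministic set of at least $\gamma n$ other subjects. Conditionally on any design of $S_0$ in $\Omega_n$, we have $\sup_x\mathrm EV_S(x)\le M$ for large $n$, and $\sup_t\Pr\{T_S(t)>M+1\}\to0$.*

**Proof.** Sobolev embedding always gives $V_S\le Ca^{-2}$. Let $j_0$ be the least integer with $2^{\beta j_0}\ge a^{-2}$, so that $2^{j_0}\le Ch^{-2+2/\beta}$. Form disjoint batches in $S\setminus S_0$ of sizes $\lfloor\gamma n2^{-j-1}\rfloor$, for $0\le j<j_0$. Let $S^j$ consist of $S_0$ and the batches with index at least $j$, and put $M_j=\sup_x\mathrm EV_{S^j}(x)$.

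Fix $x$ and $q=12\cdot2^\beta$. For each integer $l\le1/h$, prescribe a square of side $lh$ in $[0,1]^2$ containing $x$. Consider the subjects in batch $j$ with $|t_{i1}-t_{i2}|\le b$. Let $l^*$ be the least $l$ whose square contains $q$ disjoint norming sets of their points $X_{i1}$.

Each cell has a binomial count with mean at least $c2^{-j}l^2$. Thus $\Pr(l^*>l)\le C\exp(-c2^{-j}l^2)$. In particular $\mathrm E\{(l^*)^{2\beta-2};\,l^*\text{ exists}\}\le C2^{j(\beta-1)}$, and $l^*$ fails to exist with probability $o(a^2)$.

Average the weights of Lemma 1 over the $q$ sets, so that $\sum|\theta_i|\le2$ and $\sum\theta_i^2\le4/q$. Write
$$f(x)=\Big\{f(x)-\sum\theta_if(X_{i1})\Big\}+\sum\theta_i\{f(X_{i1})-f(X_{i2})\}+\sum\theta_if(X_{i2}).$$
The selected error differences have variance at most $Ca^2$. Hence
$$V_{S^j}(x)\le C(l^*)^{2\beta-2}+3\Big\|\sum\theta_i\delta_{X_{i2}}\Big\|^2_{S^{j+1}}.$$
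The selection and weights do not involve the $Z_{i2}$ or $S^{j+1}$. Lemma 3(iii) therefore gives $M_j\le C2^{j(\beta-1)}+2^{-\beta}M_{j+1}$. Iterating,
$$M_0\le C\sum_j2^{-j}+C2^{-\beta j_0}a^{-2}\le C.$$

For the second claim, choose $M$ for $\gamma/2$. Let $T_k$ be $T(t)$ computed from $S_0$ and $k$ further subjects. It decreases in $k$, and $\mathrm ET_k\le M$ for $k\ge\gamma n/2$. Some $k\in(\gamma n/2+1,\gamma n]$ thus has $\mathrm E(T_{k-1}-T_k)\le C/n$. By Lemma 3(ii), $0\le T_{k-1}-T_k\le C\rho_n$. The Efron–Stein inequality gives
$$\mathrm{var}(T_k)\le k\,\mathrm E(T_{k-1}-T_k)^2\le C\rho_n.$$
Since $T_S(t)\le T_k$, the claim follows. □

Let $\widehat P_t$ be the law of $V(t,Z)$ given the design, where $Z\sim\pi_t$. Take all subsequential limits in distribution of the random measures $\widehat P_{t_n}$, over all sequences $t_n\to t_0$. Let $\mathcal L$ be the union of the supports of these limits. By Lemma 6, $\mathcal L$ is nonempty and its members have mean at most $M+1$. Its stochastic infimum $\underline P$ and supremum $\overline P$ are therefore laws on $[0,\infty)$.

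**Lemma 7.** *Let $x_{n,l}\to(t_0,z_l)$ for distinct $z_1,\ldots,z_k\in(0,1)$. Every subsequential limit law of $(V(x_{n,l}))_{l\le k}$ lies stochastically between $\bigotimes_l\Phi_{\lambda(z_l)}(\underline P)$ and $\bigotimes_l\Phi_{\lambda(z_l)}(\overline P)$.*

**Proof.** Fix $R$ and $\Delta$, and use the windows $x_{n,l}+h[-R,R]^2$. Call a subject outside $S_0$ *close* if it has a visit $X_e$ in a window and another visit $X_e'=(t_e',Z_e')$ at time distance $br_e\le b\Delta$. Let $y_e$ be the rescaled position of $X_e$ in its window. Let $S$ be the set of all other subjects.

Because $nh^2b=1$ and $p$ is continuous, the points $(y_e,r_e)$ in the different windows converge in total variation to independent Poisson processes with intensities $\lambda(z_l)\,dy\,dr$. We couple them with these limits. Up to a vanishing total variation error:

- each close subject has one such pair and no other visit in a window;
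- $Z_e'$ has conditional law $\pi_{t_e'}$;
- the remaining visits are independent with density $p$.

Given the index set of the close subjects, their designs are iid and independent of the design of $S$. Each fixed value of their number has a positive limiting probability. Statements in probability about $S$ that hold uniformly at deterministic points therefore also hold at these random points.

Split the subjects outside $S_0$ into $q$ groups of nearly equal size. If there are fewer than $q$ close subjects, one group lies in $S$. By Lemma 6, $V_S=O_p(1)$ at the $x_{n,l}$ and at all visits of close subjects. Lemma 3(i) then gives
$$K_S(x,X_e')=o_p(1)\quad\text{for each such point }x\ne X_e'.\tag{13}$$

Put $V_e=V_S(X_e')$. Given $S$, the positions and the times, these variables are independent. By Lemma 3(ii), the law of $V_S(t,Z)$ is within $o_p(1)$ of $\widehat P_t$ in Wasserstein distance, uniformly in $t$. Quantile coupling thus provides iid $\underline V_e\sim\underline P$ and iid $\overline V_e\sim\overline P$, independent of the $(y_e,r_e)$, with
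$$\underline V_e-o_p(1)\le V_e\le\overline V_e+o_p(1).\tag{14}$$

*Upper bound.* Take $\Delta=R$ and fix a window. On the event that $\mathcal V^R$ is finite for the marks $\overline V_e$, let $\theta_e$ be its optimal weights in (8). They are bounded in probability. Put $\ell=\delta_{x_{n,l}}-\sum\theta_e\delta_{X_e}$. The error difference of pair $e$ has variance $a^2r_e^{2H}\{1+o_p(1)\}$. By (8), (13) and (14),
$$V(x_{n,l})\le\Big\|\ell+\sum\theta_e\delta_{X_e'}\Big\|_S^2+\sum\theta_e^2r_e^{2H}+o_p(1)\le\|\ell\|_S^2+\sum\theta_e^2(r_e^{2H}+\overline V_e)+o_p(1).$$
The form $\mathcal E_S$ dominates the squared seminorm on the window, so the right side is at most $\mathcal V^R+o_p(1)$. These limits are independent across windows. Let $R\to\infty$ and apply Lemma 4.

*Lower bound.* Fix a smooth $\phi$ supported in the rescaled window, with $\phi(0)=1$. Use the test function
$$f=\phi+\sum_ec_eK_S(\cdot,X_e'),\qquad c_e=\frac{\phi(y_e)}{r_e^{2H}+V_e},$$
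with $c_e=0$ for the other windows. Since $\phi(X_e')=0$, (13) gives
$$f(x_{n,l})=1+o_p(1),\qquad\mathcal E_S(f)=\mathcal E_S(\phi)+\sum c_e^2V_e+o_p(1),$$
and $f(X_e)-f(X_e')=c_er_e^{2H}+o_p(1)$. By (7), close subject $e$ adds $c_e^2r_e^{2H}+o_p(1)$ to the energy.

With probability tending to one, every visit of $S$ in the window has $d_{ij}>b\Delta$. The contribution of such visits to $\mathcal E_S(\phi)$ is at most $\|\phi\|_\infty^2Q_n$, where
$$\mathrm EQ_n\le CR^2a^2nh^2\int_{b\Delta}^1s^{-2H}ds\le CR^2\Delta^{1-2H}.$$
Consequently,
$$\frac1{V(x_{n,l})}\le|\phi|_\beta^2+\sum_e\frac{\phi(y_e)^2}{r_e^{2H}+\underline V_e}+\|\phi\|_\infty^2Q_n+o_p(1).$$
Take the minimum over a finite list of test functions, and let $n\to\infty$ and then $\Delta\to\infty$. Finally let the list, and $R$ with it, increase to a countable dense family. The resulting bounds are independent copies of $1/\mathcal V$ with the stated parameters. □

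**Proof of Theorem 2.** Let $\chi$ be bounded, continuous and increasing, and let $t_n\to t_0$. For iid $Z_l\sim\pi_{t_0}$, the average $k^{-1}\sum_l\chi\{V(t_n,Z_l)\}$ approximates $\int\chi\,d\widehat P_{t_n}$ with mean absolute error $O(k^{-1/2})+o(1)$. Apply Lemma 7 conditionally on the $Z_l$, and let $k\to\infty$. We obtain
$$\int\chi\,d\Phi(\underline P)-o_p(1)\le\int\chi\,d\widehat P_{t_n}\le\int\chi\,d\Phi(\overline P)+o_p(1).$$
Hence
$$\Phi(\underline P)\le\underline P\le\overline P\le\Phi(\overline P).$$

By monotonicity, $\Phi^k(\delta_0)$ increases to a law $P^*\le\underline P$. Couple the marks so that they increase. For each compactly supported $\phi$, the energy in (5) decreases to its limiting value, since $\sum r_k^{-2H}$ is finite over bounded sets. Infima commute with decreasing limits, so $P^*=\Phi(P^*)$.

Lemma 5 now gives $\overline P=P^*$, and so $\underline P=P^*$. Any other solution dominates $P^*$, and equals it by the same lemma. This proves (i). Lemma 7 with $k=1$ proves (ii).

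For (iii), positivity and the moments come from Lemma 4. The stable variable $\sum r_k^{-2H}$ over a fixed square is arbitrarily small with positive probability, and $|\phi(\cdot/R)|_\beta\to0$. Thus $\mathcal V$ is unbounded.

Finally, the maximizer for $P=\delta_0$ cannot vanish at every $y_k$. Otherwise its reproducing identity would give $\phi(0)^2\le C|\phi|_\beta^2$ for all compactly supported $\phi$, which dilation refutes. Adding the positive marks $V_k\sim P^*$ strictly lowers its energy, and so strictly increases $\mathcal V$. □

**Proof of Theorem 3.** Put $\Gamma_i=\Gamma_i(H,\varsigma)$ and $\Sigma_i'=(1+\gamma)\Gamma_i-\gamma\Sigma_i$. For small fixed $\gamma>0$, all three covariance families satisfy Assumptions 4 and 5(b) with the same $H$ and $\varsigma$. The normalized risks $R_n(\Sigma)/a^2$, $R_n(\Gamma)/a^2$ and $R_n(\Sigma')/a^2$ therefore have the same limit law on $(0,\infty)$.

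With probability tending to one, all gaps exceed $n^{-2}$. The estimated and true innovation variances in (2) then have ratio $1+o_p(1)$, uniformly. It follows that $\widetilde R_n(\Gamma)=\{1+o_p(1)\}R_n(\Gamma)$. The worst-case risk of fixed linear weights is affine in the covariance, so
$$(1+\gamma)\widetilde R_n(\Gamma)=\gamma\widetilde R_n(\Sigma)+\widetilde R_n(\Sigma')\ge\gamma\widetilde R_n(\Sigma)+R_n(\Sigma').$$
Divide by $(1+\gamma)a^2$, apply the concave increasing function $\chi(v)=v/(1+v)$, and take expectations. This gives
$$\limsup\mathrm E\chi\{\widetilde R_n(\Sigma)/a^2\}\le\lim\mathrm E\chi\{R_n(\Sigma)/a^2\}.$$
Since $\widetilde R_n(\Sigma)\ge R_n(\Sigma)$ and $\chi$ is strictly increasing, their ratio tends to one in probability. □
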